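# Capture of a Fast Attacker by a Turret and an Arbitrarily Slow Defender

Claude

*Autonomous unpublished manuscript*

*Abstract*—A stationary agent with maximum turn rate $\omega$ and unlimited range (Turret) and a mobile agent with maximum speed $\mu$ and capture radius $r_c$ (Defender) pursue an agent with maximum speed $\nu>\mu$ (Attacker) in the open plane. Neither teammate alone can force capture from every initial state. It is shown that together they can whenever $\mu>0$ and $\omega r_c>\kappa(\nu-\mu)$, where $\kappa=0.8215\ldots$ is determined by the equation $\tan\varphi=\varphi$. The constant $\kappa$ is sharp as $\mu/\nu\to0$. For every $\mu<\nu$, a suitably placed Attacker survives if $\omega r_c<(\nu-\mu)/16$. The critical radius is discontinuous at $\mu=0$, since an optimally parked Defender needs $\nu/\omega$. In the slow limit, the larger radius $\nu/\omega$ is also needed if the Turret only spins at its full rate, or if the team must protect a smaller target centered on the Turret.

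## I. INTRODUCTION

An important reason to combine different defensive assets is that the team may accomplish something none of its members can. Von Moll, Maity, Pachter, Shishika, and Dorothy [1] studied a Turret and a mobile Defender opposing one Attacker. In that work the Defender is faster than the Attacker, and the Turret out-turns the Attacker everywhere outside the target. An Attacker who loiters is therefore caught by either teammate, and cooperation affects *where* this happens.

This paper asks whether cooperation can decide *whether* capture happens. The Defender is slower than the Attacker and has a capture radius. The Attacker may enter the circle of radius $\nu/\omega$ about the Turret, inside which it has the angular rate advantage. It can then outrun the Defender forever, and it can out-turn the Turret forever. The question is whether it can do both at once.

A lone Turret has been studied in the contexts of target defense [2], [3] and evasion [4]. These problems are closely related to the Lady in the Lake game [5], [6], whose critical speed ratio is $0.21723\ldots$. That number reappears here. So do the straight and semicircular paths of [6], and the observation in [1, Lemma 10] that the Attacker can answer a reversal of the Turret by retracing its path.

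There is also a literature on slower pursuers. Examples include two pursuers blocking a faster evader [7], a slower lion in a circular arena [8], [9], a pursuer confined to a circle [10], and a slower aerodynamic guard [11]. In these works the evader is constrained by a fixed boundary or a task, whereas here it is constrained by a beam that the team steers. Two classical ideas are borrowed: the lion's rule of staying between a center and the man (see [8]), and Chernous'ko's idea of following a straight course with short detours around a slower pursuer [12]. To the author's knowledge, no capture condition was previously known for a Turret teamed with a slower Defender.

The contributions are as follows: 1) an explicit team strategy forces capture from every state when $0<\mu<\nu$ and $\omega r_c>\kappa(\nu-\mu)$; 2) the constant $\kappa$ is proved optimal in the slow-Defender limit; 3) the critical radius is shown to be of order $(\nu-\mu)/\omega$ at every speed ratio; 4) in the slow limit, the improvement from $1$ to $\kappa$ is shown to require that the Defender move, that the Turret do more than spin, and that the Turret be left exposed. The exact critical radius at a fixed positive speed ratio is not determined.

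Section II states the model. Section III constructs the team's strategies, and Section IV constructs the Attacker's. Section V combines them into the main theorems, and Section VI concludes.

## II. SCENARIO FORMULATION

The Turret $T$ is at the origin and has look angle $\theta$. The Attacker and Defender have positions $A$ and $D$. Measure length in units of $\nu/\omega$ and time in units of $1/\omega$, and define
$$k=\frac{\mu}{\nu}\in[0,1),\qquad \ell=\frac{\omega r_c}{\nu}\ge0 .$$
Admissible paths are Lipschitz and satisfy
$$\|\dot A\|\le1,\qquad\|\dot D\|\le k,\qquad|\dot\theta|\le1. \tag{1}$$
These are the kinematics of [1], except that the mobile agents may slow down. Write $\mathbf e(\theta)=(\cos\theta,\sin\theta)$. Capture occurs when
$$\|A-D\|\le\ell\quad\text{or}\quad A\in\mathcal B(\theta)=\{r\,\mathbf e(\theta)\mid r\ge0\}. \tag{2}$$
The ray $\mathcal B(\theta)$ is called the beam. There is no target unless one is mentioned.

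Strategies are nonanticipative: a side's path up to time $t$ depends only on the opponent's path up to time $t$. The team *forces capture* from a state if it has a strategy that captures every Attacker path in finite time. The *critical radius* is
$$\ell^*(k)=\inf\{\ell\mid\text{the team forces capture from every state}\}.$$

The Attacker *evades* if it has a strategy that keeps it in a fixed bounded set, at a fixed positive distance from both capture sets, for all time and against all team paths. Such a strategy still avoids capture when applied to a slightly delayed copy of the team's path. The delayed strategy can be played, one delay interval at a time, against any team strategy. Hence evasion rules out forced capture.

Let $\varphi=4.4934\ldots$ be the root of $\tan\varphi=\varphi$ in $(\pi,\frac{3\pi}{2})$, and define
$$\sigma=-\cos\varphi=0.21723\ldots,\qquad \kappa=\frac1{1+\sigma}=0.82153\ldots,\qquad \mathbf n=\mathbf e\!\left(\varphi+\tfrac\pi2\right). \tag{3}$$
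Note that $\sin\varphi=-\sigma\varphi$. The number $\sigma$ is the Lady in the Lake ratio, and $1/\sigma$ is the radius at which the barrier $\theta_B$ of [1] equals $\pi$.

## III. CAPTURE STRATEGIES

In this section $\alpha$ denotes the polar angle of $A$, and $\psi$ the polar angle of $A-D$.

**Lemma 1.** *If $\|A\|\ge15$ at some time, then $T$ captures $A$ within a further time $4\pi$ by turning at full rate in one direction.*

*Proof.* During this interval $\|A\|\ge15-4\pi>2$, so $|\dot\alpha|<\frac12$. Thus $\theta-\alpha$ changes by more than $2\pi$. ∎

In the main strategy, $D$ first retreats and then walks toward $T$. Meanwhile, $T$ tracks a fixed fraction of the bearing of $A$ *as seen from $D$*.

**Lemma 2.** *If $0<k<1$ and $\ell>\kappa(1+k)$, then the team forces capture from every state.*

*Proof.* Reducing $\ell$ if necessary, assume $\ell\le2$. Suppose that $A$ is never captured. The team proceeds in four stages.

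*Retreat.* $D$ moves to $(-15,0)$, and $T$ turns to $\theta=-\pi$.

*Lock.* $T$ turns counterclockwise at full rate until $\theta=\kappa\psi$. If $\|A\|\ge15$ at any time in this stage, $T$ simply keeps turning and Lemma 1 applies. Otherwise $\psi$ is continuous with values in $(-\pi,\pi)$. Then $\theta-\kappa\psi$ is negative at $\theta=-\pi$ and would be positive at $\theta=\pi$, so the stage ends.

*Approach.* $D=(-d,0)$ moves toward the origin at speed $k$, while $T$ maintains
$$\theta=\kappa\psi. \tag{4}$$
This is admissible because $|\dot\psi|\le(1+k)/\ell<1/\kappa$. The stage ends as soon as $d=\ell$ or $|\psi|=\pi$.

*Sweep.* Restart the clock. After a reflection, $\psi_0=\psi(0)\in[0,\pi]$. Now $D$ stops and $T$ turns counterclockwise, so $\theta(t)=\kappa\psi_0+t$.

Follow $\alpha$ and $\psi$ continuously. Initially $\theta\le\psi_0\le\alpha\le\pi$. Since $A$ is not captured, $\alpha>\theta$ at all times. Hence $\alpha$ first equals $\varphi$ at a time
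$$t_1<\varphi-\kappa\psi_0. \tag{5}$$
Define
$$y=(A-D)\cdot\mathbf n=\|A-D\|\sin(\psi-\varphi).$$
At $t_1$ one has $A\cdot\mathbf n=0$, so $y(t_1)=d\sigma\varphi>0$. There is an earlier time $t_0$ with
$$y(t_0)=0,\qquad|\psi(t_0)-\psi_0|\ge\varphi-\psi_0. \tag{6}$$
To see this, consider the two ways in which the approach can end.

- If $\psi_0=\pi$, then $y(0)<0$, so $y$ vanishes before $t_1$. The zero of $\sin(\psi-\varphi)$ nearest to $\pi$ is $\varphi$, which gives (6).
- If $d=\ell$, then $\|A-D\|>\|D\|$ implies $A\cdot(A-D)>0$. Thus $|\alpha-\psi|<\frac\pi2$ throughout. Together with $y(t_1)>0$, this gives $\psi(t_1)>\varphi$. So $\psi$ passes through $\varphi$, which gives (6).

With $D$ at rest, $|\dot\psi|\le1/\ell$ and $|\dot y|\le1$. Since $d\ge\ell>\kappa$,
$$t_1\ge\ell(\varphi-\psi_0)+d\sigma\varphi>\kappa\big((1+\sigma)\varphi-\psi_0\big)=\varphi-\kappa\psi_0 .$$
This contradicts (5). ∎

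The next result converts the Defender's spare speed into capture radius.

**Lemma 3.** *Let $0<j\le k<1$. If the team forces capture from every state with Defender speed $j$ and radius $\tilde\ell$, then it does so with speed $k$ and radius $\tilde\ell(1-k)/(1-j)$.*

*Proof.* Put $\lambda=(k-j)/(1-j)$. The Defender maintains
$$D=\lambda A+(1-\lambda)\tilde D,$$
where $\tilde D$ is a virtual Defender of speed $j$ whose initial position is determined by this equation. Let $\tilde D$ and $T$ play the given strategy. Then $\|\dot D\|\le\lambda+(1-\lambda)j=k$, and $\|A-D\|=\frac{1-k}{1-j}\|A-\tilde D\|$. ∎

With a larger radius, a simpler strategy works and never uncovers the Turret.

**Lemma 4.** *Let $0\le k<1$, $\ell>1-k$, and $D(0)=0$. Then the team forces capture with $\dot\theta\equiv1$, and $\|A\|>\ell$ at all times before capture.*

*Proof.* If $k>0$, choose $\lambda_1\in[0,k)$ with $\ell>1-\lambda_1$. If $k=0$, take $\lambda_1=0$. Set $D=\lambda(t)A$, where $\lambda$ increases from $0$ to $\lambda_1$ at rate $(k-\lambda_1)/15$ and is frozen permanently if ever $\|A\|\ge15$. Then $\|\dot D\|\le k$, and $\|A\|>\ell/(1-\lambda)\ge\ell$ before capture.

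If $\|A\|\ge15$ occurs, Lemma 1 applies. Otherwise $\lambda$ reaches $\lambda_1$. From then on $|\dot\alpha|\le(1-\lambda_1)/\ell<1$, so the beam overtakes $A$. ∎

## IV. EVASION GEOMETRIES

Two evasion strategies are developed. The first works at every speed ratio. The second matches the constant $\kappa$ against a slow Defender.

### A. Evasion at Any Speed Ratio

**Lemma 5.** *If $0\le k<1$ and $\ell<(1-k)/16$, then for every $D(0)$ and $\theta(0)$ there is a position from which $A$ evades.*

*Proof.* Put $\ell'=(1-k)/16$ and $\beta=\pi/16$. Suppose $A$ is at $A_0$ with $\|A_0-D\|\ge\ell'$, and let $Q=A_0+x\mathbf w$ with $x\ge0$ and $\|\mathbf w\|=1$. A *move to $Q$* consists of the following steps.

1. Run at unit speed along $\mathbf w$ until the distance $x$ is covered or $\|A-D\|=\ell'$.
2. In the latter case, maintain $A=D+\ell'\mathbf e(\psi)$ and turn $\psi$ at rate $16$ until $\mathbf e(\psi)=\mathbf w$. This takes time at most $\beta$ and speed at most $k+16\ell'=1$. Then run the remaining distance along $\mathbf w$. During this run $(A-D)\cdot\mathbf w$ increases from $\ell'$.
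3. Copy the velocity of $D$ until the total time spent turning and copying equals $\beta$.

The move keeps $\|A-D\|\ge\ell'$ and lasts $x+\beta$. Turning and copying displace $A$ by at most $\beta$ in total. Hence $A$ stays within $\beta$ of the segment $[A_0,Q]$ and ends within $\beta$ of $Q$.

The Attacker makes successive moves. The move starting at time $t_i$ is to $Q_i=-\frac12\mathbf e(\theta(t_i))$. Set $t_{-1}=t_0=0$, and start within $\beta$ of $Q_0$ and at least $\ell'$ from $D$.

By induction, every move lasts between $\beta$ and $4\beta=\pi/4$. Indeed, $t_i-t_{i-1}\le4\beta$ gives $\|Q_i-Q_{i-1}\|\le2\beta$, so $x\le3\beta$.

During move $i$, the Attacker is within $2\beta$ of a point $Z\in[Q_{i-1},Q_i]$. Also, $\theta$ is within $\pi/2$ of both $\theta(t_{i-1})$ and $\theta(t_i)$, so $Z\cdot\mathbf e(\theta)\le0$. The distance from $Z$ to the beam is therefore $\|Z\|\ge\frac12\cos\frac\pi8>0.46$, whereas $2\beta<0.40$. ∎

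### B. Resting and Orbiting

It is convenient to steer an auxiliary point $G$ that is allowed to sit at the origin. Call a pair $(G,\theta)$ *clear* if $G\notin\mathcal B(\theta)\setminus\{0\}$. Call a nonanticipative rule for moving $G$ *safe* if $\|\dot G\|\le1$ and all the pairs $(G,\theta\bmod2\pi)$ that it can produce lie in one compact set of clear pairs.

**Lemma 6.** *Let $0<\varepsilon<1$. Suppose that a safe rule keeps $G$ at distance at least $\Delta$ from every Defender of speed at most $k/(1-\varepsilon)$ starting at $D(0)/(1-\varepsilon)$. If $\ell<(1-\varepsilon)\Delta-\varepsilon$, then the Attacker evades by applying this rule to $D/(1-\varepsilon)$ and setting*
$$A=(1-\varepsilon)G-\varepsilon\,\mathbf e(\theta). \tag{7}$$

*Proof.* Equation (7) gives $\|\dot A\|\le1$ and $\|A-D\|\ge(1-\varepsilon)\Delta-\varepsilon$. If $A$ were on the beam, $G$ would be a positive multiple of $\mathbf e(\theta)$. So the distance from $A$ to the beam is a positive continuous function on a compact set of pairs. ∎

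Against a slow Defender, $G$ avoids a disk of radius $\rho$ whose center $\mathbf c$ trails $D$. When the disk is far from the origin, $G$ *rests* at the origin. When it is near, $G$ *orbits* according to $G=F(\mathbf c,\theta)$, defined as follows.

Let $d=\|\mathbf c\|$. For $d\le\rho$, set
$$F(\mathbf c,\theta)=\mathbf c-\rho\,\mathbf e(\theta). \tag{8}$$
For $d\ge\rho$, use the *aligned frame*, in which $\mathbf c=(-d,0)$. Let $\Lambda(x)$ be the unit-speed path that runs from the origin to $(\rho-d,0)$ and then along the lower half of the disk's boundary to $(-d-\rho,0)$. Its length is $h=d-\rho+\pi\rho$. Set
$$F(\mathbf c,\theta)=\Lambda\big(h(1-\theta/\pi)\big),\qquad0\le\theta\le\pi, \tag{9}$$
and use the mirror image for $-\pi\le\theta\le0$. Formulas (8) and (9) agree at $d=\rho$, so $F$ is continuous. If $d\ge\rho$ and the beam points at $\mathbf c$, then $F=0$.

**Lemma 7.** *Let $\rho\ge0.8$, $g>0$, and $\rho+g/\pi<1$. For $\|\mathbf c\|\le\rho+g$, the pair $(F,\theta)$ is clear and $\|F-\mathbf c\|\ge\rho$. Along Lipschitz motions in this range,*
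$$\|\dot F\|\le(\rho+g/\pi)\,|\dot\theta|+4\|\dot{\mathbf c}\|. \tag{10}$$

*Proof.* The distance bound holds by construction. In (8), $F=r\,\mathbf e(\theta)$ with $r>0$ would give $d=\rho+r>\rho$. In (9), $F$ lies in the closed lower half-plane, so the pair is clear for $0<\theta<\pi$. At $\theta=0$ the point $F$ is opposite the beam, and at $\theta=\pi$ it is the origin.

The bound (10) is immediate for (8). For (9), $\|\partial_\theta F\|=h/\pi\le\rho+g/\pi$. A radial motion of $\mathbf c$ moves $F$ at most twice as fast, since it translates the circle and shifts $F$ along the segment or the circle at no more than the same rate. A tangential motion rotates the aligned frame, and moves $F$ at most
$$\frac{\|F\|+h/\pi}{d}\le\frac{d+\rho+1}{d}\le3.25$$
times as fast. Finally, $2^2+3.25^2<4^2$. ∎

### C. Switching Between the Two Modes

The Attacker must be able to change modes in bounded time, whatever the Turret does. In this subsection $\mathbf c$ is fixed, the aligned frame is used, and $0.8\le\rho<\kappa$.

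**Lemma 8.** *If $\|\mathbf c\|=\rho+\frac12$, then a safe rule takes $G$ from $F(\mathbf c,\theta(0))$ to the origin in time less than $\pi$, keeping $\|G-\mathbf c\|\ge\rho$.*

*Proof.* After a reflection, $\theta_0=\theta(0)\in[0,\pi]$. Let $G$ run backward along $\Lambda$ at unit speed. Here $h=\pi\rho+\frac12<\pi$. At time $t$, $G=\Lambda(x)$ with $t+x=h(1-\theta_0/\pi)$.

Suppose $x>0$, and write the polar angle of $G$ as $-\pi+a$ with $a\ge0$. On the straight part, $a=0$. On the circular part, $a\le\sin^{-1}(\rho/d)<1$, and also $a\le2(x-\frac12)$ because $\|G\|\ge\frac12$ there. In both cases $a\le x$. Since $|\theta-\theta_0|\le t$,
$$-\pi+a<x-h\le-t\le\theta\le\theta_0+t<\pi\le\pi+a .$$
Thus the pair is clear. The parameters $(\theta_0,t,\theta)$ range over a compact set, so the rule is safe. ∎

The other transition is the step that determines the constant $\kappa$.

**Lemma 9.** *If $\|\mathbf c\|=\rho$, then for every $\theta(0)$ a safe rule takes $G$ from the origin to the current point $F(\mathbf c,\theta)$ in time less than $300$, keeping $\|G-\mathbf c\|\ge\rho$.*

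*Proof.* The point $G$ runs laps on a track until it is in phase with the Turret. The track is then deformed into the orbit (8).

*The track.* Put $\eta=\rho/\kappa<1$. Let $\Gamma(s)$ be the closed unit-speed curve, starting at the origin, that consists of:

1. the arc $\mathbf c+\rho\,\mathbf e(\psi)$ for $0\le\psi\le\varphi$;
2. the tangent segment with direction $\mathbf n$ and length $\rho\sigma\varphi$;
3. the semicircle with polar equation $r=\eta\cos(\alpha-\varphi)$ for $\varphi\le\alpha\le\varphi+\frac\pi2$.

Since $\mathbf c=\rho\sigma\,\mathbf e(\varphi)-\rho\sigma\varphi\,\mathbf n$, the segment ends at $\eta\,\mathbf e(\varphi)$, at arclength $s=\eta\varphi$. The total length is $\eta(\varphi+\frac\pi2)=2\pi b$, where
$$b=(0.965\ldots)\,\eta=(1.174\ldots)\,\rho<0.97 .$$

The track avoids the open disk of radius $\rho$ about $\mathbf c$. For the first two pieces this is immediate. For the third, the required condition is $r\ge-2\rho\cos\alpha$. It is trivial for $\alpha\ge\frac{3\pi}2$, and for $\varphi\le\alpha\le\frac{3\pi}2$ it follows from
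$$r\ge\eta\sigma\varphi\ge2\rho\sigma\ge-2\rho\cos\alpha .$$

Let $\alpha(s)$ be the polar angle of $\Gamma(s)$ for $0<s<2\pi b$. On the arc, $\alpha=\frac\pi2+\frac\psi2$ and $s/\eta=\kappa\psi$, so $\alpha-s/\eta$ decreases from $\frac\pi2$. On the segment $r\ge\eta$, so $\alpha-s/\eta$ is nonincreasing, and it ends at $0$. On the semicircle it equals $0$. Therefore
$$0\le\alpha(s)-s/\eta\le\tfrac\pi2. \tag{11}$$
On the last two pieces, $\pi<\kappa\varphi\le\alpha\le\varphi+\frac\pi2<2\pi$. So these pieces lie in the open lower half-plane, apart from their endpoint at the origin. Also, $\alpha\ge\frac\pi2$ on the whole track.

*The laps.* After a reflection, $\theta(0)\in[-\pi,0]$. Extend $\Gamma$ periodically and set $G=\Gamma(t)$ until the first time at which $t/b-\theta=\pi$. The quantity $t/b-\theta$ starts in $[0,\pi]$ and grows at a rate above $0.03$, so this takes less than $105$.

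At time $t=2\pi bm+s$, after $m$ full laps, use the polar angle $\hat\alpha=2\pi m+\alpha(s)$. By (11) and $b<\eta<1$,
$$\theta+(1-\eta)\tfrac\pi2\le t+(1-\eta)\tfrac\pi2\le\hat\alpha\le\tfrac tb+\tfrac\pi2\le\theta+\tfrac{3\pi}2 .$$
Hence the laps are safe. They end with $G=\Gamma(bu)$, where $u=\theta+\pi\pmod{2\pi}$.

*The deformation.* Write $\Gamma(bu)=\mathbf c+R(u)\,\mathbf e(\psi(u))$ for $0\le u\le2\pi$, with $\psi(0)=0$ and $\psi(2\pi)=2\pi$. Define the closed curves
$$\gamma_{p,q}(u)=\mathbf c+\big((1-p)R(u)+p\rho\big)\,\mathbf e\big((1-q)\psi(u)+qu\big).$$
First raise $p$ from $0$ to $1$ with $q=0$. Then raise $q$ from $0$ to $1$ with $p=1$. Throughout, set $G=\gamma_{p,q}(\theta+\pi)$. At the end, $G$ is given by (8).

All of these curves avoid the open disk. Each pair $(\gamma_{p,q}(u),u-\pi)$ is clear, as two cases show.

- If $u$ corresponds to the arc, then $R=\rho$ and $0\le\psi(u)-u\le\varphi(1-\rho/b)<0.7$. So $G=\mathbf c+\rho\,\mathbf e(\tilde\psi)$ with $|\tilde\psi-u|<\frac\pi2$. Then $G\cdot\mathbf e(\tilde\psi)\ge0$, whereas $\mathbf e(\theta)\cdot\mathbf e(\tilde\psi)<0$.
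- For the remaining $u<2\pi$, both $\psi(u)$ and $u>\varphi\rho/b$ lie in $(\pi,2\pi)$. So $G$ is in the open lower half-plane, while $\theta=u-\pi\in(0,\pi)$.

These pairs form a compact set.

It remains to bound the speed. Raising $p$ increases neither the radial nor the tangential component of $\partial_u\gamma$ in magnitude. At $p=1$ one has $\rho|\psi'|\le b$ and $\rho\le b$. Thus $\|\partial_u\gamma\|\le b<0.97$ throughout. Moreover, $\|\partial_p\gamma\|=R-\rho\le2$ and $\|\partial_q\gamma\|=\rho|\psi-u|\le\pi$. Using the spare speed $0.03$, the deformation takes at most $(2+\pi)/0.03<172$. ∎

## V. CRITICAL CAPTURE RADIUS

The strategies of the previous two sections are now combined.

**Theorem 1** (Critical Radius). *For the game (1)–(2) with $0<k<1$,*
$$\max\left\{\frac{1-k}{16},\ \kappa-1000k\right\}\le\ell^*(k)\le\kappa(1-k), \tag{12}$$
*and $\ell^*(k)/(1-k)$ is nonincreasing. If $\ell$ is below the lower bound, then for every placement of the team there is a position from which $A$ evades. In particular, $\ell^*(k)\to\kappa$ as $k\to0^+$. The team forces capture from every state at every speed $k\in(0,1)$ if and only if $\ell\ge\kappa$.*

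*Proof.* Let $\ell>\kappa(1-k)$. For small $j\in(0,k]$ one has $\ell(1-j)/(1-k)>\kappa(1+j)$. Lemmas 2 and 3 then give capture from every state. Lemma 3 also gives the monotonicity, and Lemma 5 gives the first lower bound.

For the second lower bound, fix $\rho\in[0.8,\kappa)$ and consider a Defender $\tilde D$ with maximum speed $\tilde k\le1/1200$. Initially $\mathbf c=\tilde D(0)$. The point $G$ starts at rest if $\|\mathbf c\|>\rho$, and in orbit otherwise. It changes mode as follows.

- While resting, it enters the orbit by Lemma 9 when $\|\mathbf c\|$ reaches $\rho$.
- While orbiting, it returns to the origin by Lemma 8 when $\|\mathbf c\|$ reaches $\rho+\frac12$.

The center replays the Defender's path: $\mathbf c(t)=\tilde D(\tau(t))$ with $\tau(0)=0$. During a transition, $\dot\tau=0$. At other times, $\dot\tau=2$ if $\tau<t$ and $\dot\tau=1$ if $\tau=t$. Thus $\|\dot{\mathbf c}\|\le2\tilde k$.

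A transition creates a lag $t-\tau$ of less than $300$. Before the next transition, $\|\mathbf c\|$ must change by $\frac12$. This takes time at least $1/(4\tilde k)\ge300$, which erases the lag. Hence $\|\mathbf c-\tilde D\|\le300\tilde k$ at all times, and
$$\|G-\tilde D\|\ge\rho-300\tilde k .$$
By (10), the orbiting speed is at most $\kappa+\frac1{2\pi}+8\tilde k<1$. By Lemmas 7–9, the whole rule is safe.

If $\ell<\kappa-1000k$, then $k<1/1200$ and $\ell<\kappa-300k$. Lemma 6 therefore applies with $\rho$ close to $\kappa$, $\varepsilon$ small, and $\tilde k=k/(1-\varepsilon)$.

The limit follows from (12). Finally, $\ell\ge\kappa$ exceeds the upper bound for every $k>0$, while $\ell<\kappa$ is below the lower bound for small $k$. ∎

In the strategy of Lemma 2, the Defender moves, the Turret is steered, and the Turret is left uncovered. The next result shows that each of these features is needed in the slow limit.

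**Theorem 2** (Restricted Teams). *Let $0\le k<1$. If $\ell>1-k$ and $D(0)=0$, then the team forces capture with $\dot\theta\equiv1$ while keeping $\|A\|>\ell$ before capture. If $\ell<1$, the following hold.*

1) *(Parked Defender.) If $k=0$, then for every placement of the team there is a position from which $A$ evades.*
2) *(Spinning Turret.) If $\dot\theta\equiv1$, the same is true for all sufficiently small $k>0$.*
3) *(Protected target.) If $0<k<(1-\ell)/6$ and $D(0)=0$, then for every $r_0>0$ an Attacker starting at $-(1-k)\mathbf e(\theta(0))$ can avoid capture either forever or until $\|A\|\le r_0$.*

*Proof.* The first statement is Lemma 4. For 1) and 2), fix $\rho$ with $\max\{\ell,0.8\}<\rho<1$.

For 1), against a parked Defender at $\mathbf c$, take $G=0$ if $\|\mathbf c\|>\rho$ and use (8) otherwise. Lemma 6 applies with $\Delta=\rho$ and $\varepsilon$ small.

For 2), use the rule in the proof of Theorem 1, with the switching radius $\rho+\frac12$ replaced by $\rho+g$, where $g=\pi(1-\rho)/2$. A transition now consists of freezing $\mathbf c$ and staying in the current mode until the beam points at $\mathbf c$. This takes at most $2\pi$. At that moment $F=0$, so the two modes coincide.

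For small $\tilde k$, the orbiting speed is at most $\frac{1+\rho}2+8\tilde k\le1$. The time between transitions is at least $g/(2\tilde k)\ge2\pi$, which erases the lag. Lemma 6 applies with $\Delta=\rho-2\pi\tilde k>\ell$ and $\varepsilon$ small.

Statement 3) is proved in the Appendix. ∎

In the original units, suppose $\kappa\nu/\omega\le r_c<\nu/\omega$. A well-placed Attacker then survives a parked Defender, wherever it is parked. The same Attacker is captured from every state once the Defender has any positive speed.

## VI. CONCLUSION

A Turret and a slower Defender can force capture from every state although neither can do so alone. For $0<\mu<\nu$, the critical capture radius lies between $\frac1{16}(\nu-\mu)/\omega$ and $\kappa(\nu-\mu)/\omega$. It tends to exactly $\kappa\nu/\omega$ as $\mu\to0$, and it jumps to $\nu/\omega$ for an optimally parked Defender. A very slow team obtains this gain only by letting the Attacker approach the Turret, so capturing the Attacker and protecting the Turret have different thresholds. The exact critical radius at a fixed positive speed ratio remains open, as does the case of several Defenders.

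## APPENDIX

### A. Reaching a Protected Target

*Proof of Theorem 2, statement 3).* Choose $0<\varepsilon\le r_0$ with $\ell<1-6k-2\varepsilon$. Put $\tilde k=k/(1-\varepsilon)$ and $\rho=1-\tilde k$. Let $\mathbf c=D/(1-\varepsilon)$, $d=\|\mathbf c\|$, and $G=\mathbf c-\rho\,\mathbf e(\theta)$. Then $\|\dot G\|\le1$, and (7) gives the stated starting position.

This pair fails to be clear only if $d>\rho$ and the beam points at $\mathbf c$. Continue until the first time at which either $d=1+\rho$, or $d\ge\rho$ and $|\theta|\ge\frac\pi2$, where $\theta\in[-\pi,\pi]$ is measured in the aligned frame. The rule is safe up to this time. If this time never comes, $A$ is never captured.

Otherwise, freeze $\mathbf c$, restart the clock, and reflect so that $\theta_0=\theta(0)\in[0,\pi]$. By continuity, one of three cases holds.

*Case 1: $d=\rho$ and $\theta_0\ge\frac\pi2$.* If $\theta_0=\pi$, then $G=0$ already. Otherwise $G$ follows the lower half of the circle to the origin, which takes time $\rho(\pi-\theta_0)$. During this time $\theta$ stays in $(0,\pi)$, so the pair is clear.

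*Case 2: $\rho\le d\le1+\rho$ and $\theta_0=\frac\pi2$.* The point $G$ runs from $(-d,-\rho)$ to $(0,-\rho)$ and then to the origin. This takes less than $3$, so $\theta$ stays in $(-\frac\pi2,\frac{3\pi}2)$. The polar angle of $G$ lies in $(\pi,\frac{3\pi}2]$.

Alignment could therefore occur only on the first leg, at a time $t\in(\frac\pi2,2)$. At such a time $d-t<\rho$, so the polar angle of $G$ exceeds $\frac{5\pi}4$. But $\theta<\frac\pi2+2<\frac{5\pi}4$, so the pair is clear.

*Case 3: $d=1+\rho$ and $\theta_0\le\frac\pi2$.* The point $G$ follows the lower half of the circle to $(-1,0)$. When arclength $x$ remains, $t+x=\rho(\pi-\theta_0)$. The polar angle of $G$ is $-\pi+a$ with $0\le a\le x$, because $\|G\|\ge1$. Hence
$$-\pi+a<x-\rho\pi\le-t\le\theta\le\theta_0+t<\pi ,$$
and the pair is clear.

From $(-1,0)$, the point $G$ keeps its angle from the beam constant and sets $\|G\|=\cos t'$, where $t'\in[0,\frac\pi2]$ is the elapsed time. Its squared speed is at most $\sin^2t'+\cos^2t'=1$. It stays in the unit disk, and so at distance at least $\rho$ from $\mathbf c$.

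In each case the parameters range over a compact set, so the rule is safe. The point $G$ reaches the origin in time less than $5$ with $\|G-\mathbf c\|\ge\rho$. Its distance from $D/(1-\varepsilon)$ is therefore at least $\rho-5\tilde k=1-6\tilde k$. As in Lemma 6, the Attacker (7) stays off the beam and satisfies $\|A-D\|\ge1-6k-2\varepsilon>\ell$. When $G=0$, it has $\|A\|=\varepsilon\le r_0$. ∎
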